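# How Far Can Faithful Attribution Methods Disagree? Sharp Bounds for Allocating Taylor Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many attribution methods explain a deep neural network (DNN) by dividing each term of its Taylor expansion among the input variables. Deng et al. proposed three principles for dividing these terms faithfully. The principles leave the ratios free, and it has not been known how much they constrain the resulting scores. We answer this question for all methods whose ratios are non-negative and do not depend on the names of the variables. On models of Taylor order $K$ with outputs in $[-1,1]$, the largest disagreement between two such methods, over any number of variables, is $(5+2\sqrt6)^K$ up to a polynomial factor in $K$. For analytic networks there is a sharp threshold. If the network is bounded on complex discs whose radii are $R$ times the distances from the baseline to the input, then the disagreement is bounded in all dimensions for $R>3$, and can be exponential in the dimension for $R<3$. Almost every choice of ratios attains both extremes. We also show that, on models of bounded order, every such method is a signed mixture of occlusions on noisy inputs.

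## 1 Introduction

Attribution methods are a standard tool for interpreting DNNs. Given an input $\boldsymbol x$ and a baseline $\boldsymbol b$, they distribute the output change $f(\boldsymbol x)-f(\boldsymbol b)$ over the $n$ input variables. Different methods often score the same prediction differently [2], so one needs principles that say which scores to trust.

Deng et al. [1] obtained such principles from the Taylor expansion. They showed that fourteen methods compute weighted sums of Taylor terms, and differ in the ratio of each term that a variable receives. They then required that (i) no significant term be left out, (ii) a term go only to the variables that occur in it, and (iii) the shares of a term add up to its value. Six of the fourteen methods pass all three tests.

This raises a question that seems not to have been asked. *If two methods pass all three tests, how different can their scores on the same network be?*

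Consider the toy model
$$f(\boldsymbol x)=x_1-2x_1(x_2-x_3)^2=x_1+4x_1x_2x_3-2x_1x_2^2-2x_1x_3^2,$$
with $\boldsymbol b=\boldsymbol 0$ and $\boldsymbol x=\boldsymbol 1$. Its output stays in $[-1,1]$ on the unit cube. The Shapley value [3] splits each term equally and gives $a_1=1/3$. Integrated Gradients [4] splits in proportion to the degrees and gives $a_1=1$. Giving each term to its variables of highest degree is also faithful, and yields $a_1=7/3$.

The scores differ because Taylor terms that cancel in the output need not cancel after allocation. A bounded model of order $K$ can have about $n^K/K!$ terms, so it is not clear that the disagreement has any bound free of $n$. We show that one condition gives such a bound, and we determine its size. The condition is *anonymity*: renaming the variables does not change their shares.

| Allocation rule | Growth rate per Taylor order | Critical radius $R$ |
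|---|---|---|
| Shapley value, Integrated Gradients | $1$ | $1$ |
| Highest-degree rule | $3+2\sqrt2$ | $2$ |
| Worst anonymous faithful rule | $5+2\sqrt6$ | $3$ |
| Almost every anonymous faithful rule | $5+2\sqrt6$ | $3$ |
| Worst faithful rule without anonymity | $\infty$ | $\infty$ |

*Table 1. Exact worst-case behavior of faithful rules. The two columns are defined in Section 4.*

This paper makes three contributions.

- We unify all anonymous faithful rules as mixtures of occlusions on noisy inputs. The mixture does not depend on $n$.
- We determine the exponential rate of the largest disagreement between such rules, and the radius of analyticity at which it becomes bounded.
- We evaluate individual rules, and show that the worst case is also the typical case among rules.

## 2 Related work

### 2.1 Allocating interactions

The Shapley value and Integrated Gradients coincide on multilinear models [5, 6]. Lundstrom and Razaviyayn [7] characterize methods by their action on monomials. TaylorPODA [8] uses the freedom in the framework of [1] to tune the ratios for a downstream objective. For cooperative games, the set of all non-negative allocations of Harsanyi dividends is the selectope [9]. Laberge et al. [10] trace the disagreement between several popular explanations to interactions. Uribarri and Matakos [11] study the cost of exact Shapley values by interaction order. These works do not give a dimension-free bound over all faithful ratios.

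### 2.2 Bounding parts of a power series

**Absolute sums.** If a power series is bounded by 1 on the unit disc, so is the sum of the moduli of its terms at radius $1/3$ [12]. In $n$ variables the corresponding radius is asymptotic to $\sqrt{\log n/n}$ [13]. Theorem 3 shows that the ratio 3 returns, in all dimensions, for anonymous allocations.

**Projections.** The closest results bound particular parts of a polynomial independently of $n$. Ortega-Cerdà, Ounaïes and Seip [14] bound the multilinear part of a homogeneous polynomial on the polydisc with a factor $(2.209\ldots)^K$. Slote, Volberg and Zhang [15] bound much finer parts on grids of roots of unity, without optimizing the constants. Recent work treats the terms with a given number of variables [16, 17]. We treat all bounded permutation-invariant weights at once and find the exact exponential rate. Signed mixtures of i.i.d. laws also arise for finite exchangeable sequences [18].

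**Borrowed ideas.** Selecting terms by random inputs with prescribed moments comes from [14, 15]. Extrapolating along complexified ellipses is standard in the study of extremal functions of convex bodies [19]. Lemma 1 is classical [20], and Proposition 1(i) follows the method of [21]. The main new steps are Lemmas 2 and 3 and the extremal model in Theorem 2.

## 3 Bounding the disagreement between attribution methods

### 3.1 Describing a method by its allocation rule

**Preliminaries: Taylor interactions.** We rescale the variables so that the baseline is $\boldsymbol 0$ and the input is $\boldsymbol 1$:
$$F(\boldsymbol z)=f\big(\boldsymbol b+\boldsymbol z\odot(\boldsymbol x-\boldsymbol b)\big)=f(\boldsymbol b)+\sum_{\boldsymbol\kappa\ne\boldsymbol 0}I(\boldsymbol\kappa)\,z_1^{\kappa_1}\cdots z_n^{\kappa_n}.$$
The real numbers $I(\boldsymbol\kappa)$ are the Taylor independent and interaction effects of [1]. A term has order $|\boldsymbol\kappa|=\sum_i\kappa_i$ and involves the variables $S_{\boldsymbol\kappa}=\{i:\kappa_i>0\}$. We consider two classes of models.

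- $\mathcal P_K$ contains the polynomials of order at most $K$ with $|F|\le1$ on the box $[0,1]^n$ spanned by the baseline and the input.
- $\mathcal A_R$, for $R>1$, contains the models whose Taylor series converges absolutely, with $|F|\le1$, for all complex $\boldsymbol z$ with $\max_i|z_i|\le R$.

**Faithful rules.** A rule $w$ gives the scores $a_i=\sum_{\boldsymbol\kappa}w_{i,\boldsymbol\kappa}I(\boldsymbol\kappa)$. We call it *faithful* if, for every $\boldsymbol\kappa\neq\boldsymbol 0$,
$$w_{i,\boldsymbol\kappa}\ge0,\qquad w_{i,\boldsymbol\kappa}=0\ \text{ for } i\notin S_{\boldsymbol\kappa},\qquad \sum_i w_{i,\boldsymbol\kappa}=1.$$
These are the three principles of [1] with non-negative ratios. If negative ratios were allowed, affine combinations of two rules would already have unbounded scores.

**Anonymous rules.** A rule is *anonymous* if $w_{i,\boldsymbol\kappa}=W(\kappa_i,\lambda)$, where $\lambda$ is the multiset of non-zero degrees of the other variables. For fixed $n$, this says that the rule commutes with permutations of the variables. We write $\boldsymbol a^W$ for its scores. Four examples will be used.

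- The *Shapley value* gives $1/|S_{\boldsymbol\kappa}|$ to each variable involved.
- *Integrated Gradients* gives $\kappa_i/|\boldsymbol\kappa|$ to the variable $i$.
- The *highest-degree rule* splits a term equally among its variables of largest degree.
- The *parity rule* follows the Shapley value if $|\boldsymbol\kappa|-|S_{\boldsymbol\kappa}|$ is even, and the highest-degree rule otherwise.

Five of the six faithful methods in [1] use one of the first two rules, possibly layer by layer or averaged over baselines. The sixth, DeepLIFT RevealCancel, separates two groups of variables and is not anonymous in this sense.

**Proposition 1.** *(Proof in Appendix A)*

*(i) The Shapley value and Integrated Gradients satisfy $\|\boldsymbol a\|_1\le2\pi K$ on $\mathcal P_K$ and $\|\boldsymbol a\|_1\le 2(R+1)/(R-1)^2$ on $\mathcal A_R$.*

*(ii) Let $n\ge2$ be a power of two. Without anonymity, two faithful rules can be at $\ell_1$ distance $\sqrt{2n}$ on $\mathcal P_2$, and at distance $\sqrt{2n}/R^2$ on $\mathcal A_R$.*

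Thus the three principles alone give no dimension-free bound. From now on all rules are anonymous, and
$$\rho=5+2\sqrt6\approx9.899.$$

### 3.2 Rewriting anonymous rules as occlusions on noisy inputs

Let $\mu$ be a probability measure on $[0,1]$, let $\xi_1,\dots,\xi_n$ be independent with law $\mu$, and let $u\in[0,1]$. The *noisy occlusion* of the variable $i$ is
$$O_i(u,\mu)=\mathbb E\big[F(\boldsymbol\xi|_{\xi_i=u})-F(\boldsymbol\xi|_{\xi_i=0})\big].$$
The Occlusion-1 method is the case $u=1$, $\mu=\delta_1$.

**Theorem 1.** *(Proof in Appendix A) Fix an anonymous faithful rule $W$ and an order $K$. There are finitely many triples $(\gamma_j,u_j,\mu_j)$, with $\gamma_j\in\mathbb R$, such that*
$$a_i^W=\sum_j\gamma_j\,O_i(u_j,\mu_j),\qquad\sum_j|\gamma_j|\le4K^{5/4}\rho^K,$$
*for every $n$, every $F\in\mathcal P_K$ and every $i$.*

Theorem 1 is a converse to the unification in [1]. That work passes from a method to its ratios. Here any anonymous faithful ratios are turned back into a perturbation method that evaluates the model only inside the box.

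### 3.3 Disagreement on models of bounded order

Let $D_K$ be the supremum of $\|\boldsymbol a^W-\boldsymbol a^{W'}\|_1$ over all $n$, all $F\in\mathcal P_K$, and all anonymous faithful rules $W,W'$.

**Theorem 2.** *(Proof in Appendix B) For every $K\ge1$,*
$$\frac{\rho^{K-1}}{12(K+1)}-1\ \le\ D_K\ \le\ 32K^{13/4}\rho^K.$$
*The upper bound also holds for $\|\boldsymbol a^W\|_1$. The lower bound already holds for the score of one variable under the Shapley value and the parity rule.*

For example, at order six two faithful scores of one variable can differ by more than 1000, although the output stays in $[-1,1]$. The upper bound is uniform in the rule, so it also covers anonymous ratios chosen after seeing the model.

The same constant governs the cost of estimation. Suppose that a query at $\boldsymbol z\in[0,1]^n$ returns only an independent label $\pm1$ with mean $F(\boldsymbol z)$.

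**Corollary 1.** *(Proof in Appendix B) Let $0<\epsilon\le1$. On $\mathcal P_K$, any one score of any anonymous faithful rule can be estimated within $\epsilon$, with probability $2/3$, from $O(K^{5/2}\rho^{2K}/\epsilon^2)$ queries, for every $n$. For large $K$ and $n$, every such estimator for the parity rule needs $\Omega(K^{-2}\rho^{2K}/\epsilon^2)$ queries, even if it is adaptive.*

### 3.4 Disagreement on analytic networks

For $F\in\mathcal A_R$, Cauchy's estimate for $\zeta\mapsto F(\zeta\boldsymbol 1)$ bounds the Taylor residual of order $K$ by $R^{-K}/(R-1)$. So every $R>1$ gives the low approximation error required in [1], uniformly in $n$. Controlling the attributions takes more. Let $D_{R,n}$ be the largest disagreement, defined as above, over models in $\mathcal A_R$ with $n$ variables.

**Theorem 3.** *(Proof in Appendix B)*

*(i) If $R\ge3$, then $D_{R,n}$ and every $\|\boldsymbol a^W\|_1$ are at most*
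$$11\sum_{\ell=0}^{n-1}(\ell+1)^{5/4}(3/R)^\ell.$$

*(ii) If $1<R<3$, there is $\theta>1$ such that*
$$D_{R,n+1}\ge\frac1{2R}\Big(\frac{\theta^n}{n+1}-1\Big).$$
*This holds for the Shapley value and the parity rule, even if the models are restricted to sigmoid networks with one hidden layer.*

The disagreement is therefore bounded for $R>3$, at most polynomial in $n$ for $R=3$, and exponentially large for $R<3$.

## 4 Evaluating allocation rules

We now compare individual rules by two numbers. Let $M_K(W)$ be the supremum of $\|\boldsymbol a^W\|_1$ over all $n$ and all $F\in\mathcal P_K$. The *growth rate* of $W$ is $\limsup_K M_K(W)^{1/K}$. Its *critical radius* is the infimum of all $R>1$ for which $\|\boldsymbol a^W\|_1$ is bounded on $\mathcal A_R$ uniformly in $n$.

By Proposition 1, both numbers equal 1 for the Shapley value and Integrated Gradients. By Theorems 2 and 3, the parity rule has the largest possible values, $\rho$ and 3. One may suspect that large scores need an artificial device such as parity. The next two results show that they do not.

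### 4.1 The highest-degree rule

**Theorem 4.** *(Proof in Appendix B) The highest-degree rule has critical radius 2 and growth rate $\rho_1=3+2\sqrt2$. More precisely,*
$$\frac{\rho_1^{K-1}}{4(K+1)}-1\le M_K(W)\le8K^3\rho_1^K.$$

### 4.2 A typical rule

Group the variables of a term by their degree. An anonymous faithful rule amounts to a choice, for each multiset of degrees, of a probability vector giving the total share of each group. A *random rule* draws these vectors independently and uniformly from their simplices.

**Theorem 5.** *(Proof in Appendix B) With probability one, a random rule has critical radius 3 and satisfies $M_K(W)^{1/K}\to5+2\sqrt6$.*

So the moderate scores of the Shapley value and Integrated Gradients are exceptional among the rules that satisfy the three principles.

## 5 Conclusion

We have measured how much freedom the three principles of faithful attribution leave. With anonymity, the disagreement has exact rate $5+2\sqrt6$ per Taylor order and exact critical radius 3. The bounds concern worst-case models and make no claim about typical trained networks. We have not determined the polynomial factor in Theorem 2, nor whether the disagreement is bounded at $R=3$ exactly.

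## Appendix A

**Notation.** A finite multiset $\lambda$ of positive integers has $\ell(\lambda)$ elements and sum $|\lambda|$. For $\boldsymbol t=(t_1,t_2,\dots)$, put $\boldsymbol t^\lambda=\prod_{j\in\lambda}t_j$, with multiplicity. For $k\ge1$, let $I_i(k,\lambda)$ be the sum of all $I(\boldsymbol\kappa)$ for which $\kappa_i=k$ and the other non-zero degrees form $\lambda$. Define
$$Q_{i,k}(\boldsymbol t)=\sum_\lambda I_i(k,\lambda)\boldsymbol t^\lambda,\qquad Q_i(u,\boldsymbol t)=\sum_{k\ge1}u^kQ_{i,k}(\boldsymbol t).$$
Let $\boldsymbol t(\mu)$ be the moment sequence of $\mu$. Anonymity and independence give, respectively,
$$a_i^W=\sum_{k\ge1,\lambda}W(k,\lambda)I_i(k,\lambda),\qquad O_i(u,\mu)=Q_i(u,\boldsymbol t(\mu)).\tag{1}$$

The monomial $u^k\boldsymbol t^\lambda$ has *weight* $k+|\lambda|$. For a polynomial $Q$, let $\|Q\|$ be the supremum of $|Q(u,\boldsymbol t(\mu))|$ over $u\in[0,1]$ and probability measures $\mu$ on $[0,1]$.

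We identify $\boldsymbol t$ with the formal series $G(y)=1+\sum_kt_ky^k$, and call $G$ a *moment series* if $\boldsymbol t=\boldsymbol t(\mu)$ for such a $\mu$. The *dual* of $G$ is
$$G^*(y)=\frac1{(1-y)G(y)}=1+\sum_kt_k^*y^k.$$
Then $G^{**}=G$, and $t_k^*$ is a polynomial in $\boldsymbol t$ of weight at most $k$.

We use the Markov and Bernstein inequalities. If a real polynomial $h$ of degree at most $K$ satisfies $|h|\le1$ on $[0,1]$, then on that interval
$$|h'(\tau)|\le\min\{2K^2,\ K/\sqrt{\tau(1-\tau)}\}.\tag{2}$$

**Lemma 1.** *The dual of a moment series is a moment series.*

*Proof.* Moment series are closed under coefficientwise limits. So we may assume that $\mu$ has finitely many atoms, all in $(0,1)$. Put $C(s)=\int(s-\xi)^{-1}d\mu(\xi)=G(1/s)/s$. Then
$$G^*(1/s)/s=\frac1{s(s-1)C(s)}.$$
The zeros of $C$ are simple, one between each pair of consecutive atoms, and $C'<0$ at each of them. Also $C(0)<0<C(1)$. Hence the right side has only simple poles, all in $[0,1]$, with positive residues. It is asymptotic to $1/s$ at infinity, so these residues form the required probability measure. ∎

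**Lemma 2.** *Let $r>0$ and $\rho_r=1+2r+2\sqrt{r^2+r}$. Let $Q$ have weight at most $K$, and let $G(y)=1+\sum_{k\le K}t_ky^k$ have complex coefficients. Suppose that one of the following holds for all $|y|\le1/r$:*

*(a) $|G(y)-1|\le1$;*

*(b) $|(1-y)G(y)-1|\le1$.*

*Then $|Q(u,\boldsymbol t)|\le\rho_r^K\|Q\|$ for all complex $u$ with $|u|\le r$.*

*Proof.* We construct a curve that consists of moment series on the unit circle and passes through $\boldsymbol t$ at $\zeta_0=1/\rho_r$. Note that $(1-\zeta_0)^2=4r\zeta_0$.

**First step: curves for a single number.** For $\eta\in\mathbb C$, put
$$L_\eta(\zeta)=\frac{\zeta_0}{\zeta}\big(\eta A^2+2|\eta|AB+\bar\eta B^2\big),\qquad A=\frac{1-\zeta_0\zeta}{1-\zeta_0^2},\quad B=\frac{\zeta-\zeta_0}{1-\zeta_0^2}.$$
Then $\zeta L_\eta(\zeta)$ is a polynomial and $L_\eta(\zeta_0)=\eta$. On $|\zeta|=1$ we have $B=\zeta\bar A$ and $|A|\le1/(1-\zeta_0)$. There, $L_\eta=2\zeta_0\big(|\eta||A|^2+\operatorname{Re}(\eta A^2/\zeta)\big)$, so
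$$L_\eta\ge0,\qquad L_\eta+L_{-\eta}=4\zeta_0|\eta||A|^2\le|\eta|/r.\tag{3}$$

**Second step: an integral representation.** Let $E=G$ in case (a) and $E=(1-y)G$ in case (b). Since $E(0)=1$, we have $|E-1|<1$ for $|y|<1/r$, and thus $\operatorname{Re}(1/E)>1/2$. Herglotz's theorem, applied to $2/E-1$, gives $1/E=\int(1-\eta y)^{-1}d\nu(\eta)$ for a probability measure $\nu$ on $|\eta|=r$. By Carathéodory's convex hull theorem, a finitely supported probability measure on this circle has the same first $K$ moments. Hence
$$\frac1{E(y)}=\sum_j\frac{\nu_j}{1-\eta_jy}\pmod{y^{K+1}}.\tag{4}$$
Put $\alpha_j=L_{-\eta_j}(\zeta)$ and $\beta_j=L_{\eta_j}(\zeta)$.

**Third step: the curve in case (a).** Define
$$G_\zeta(y)=\Big(1-\sum_j\nu_j\frac{\alpha_jy}{1-\beta_jy}\Big)^{-1}.$$
By (4), $G_{\zeta_0}=G$ modulo $y^{K+1}$.

Now let $|\zeta|=1$. By (3), $\alpha_j,\beta_j\ge0$ and $\alpha_j+\beta_j\le1$. Put $v_j=\sqrt{\nu_j\alpha_j}$, $D=\operatorname{diag}(\beta_j)$, $X=[\,v\ \ D^{1/2}\,]$, and $M=XX^T=vv^T+D$. Cauchy–Schwarz gives $vv^T\preceq\operatorname{diag}(\alpha_j)$. So $M$, and therefore $X^TX$, has spectrum in $[0,1]$. The Sherman–Morrison formula gives
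$$G_\zeta(y)=1+y\,v^T(\mathrm{Id}-yM)^{-1}v.$$
For $k\ge1$ its $k$-th coefficient is $v^TM^{k-1}v=e_1^T(X^TX)^ke_1$. By the spectral theorem, $G_\zeta$ is a moment series.

**Fourth step: the curve in case (b).** Let $G_\zeta$ be the dual of $\sum_j\nu_j/(1-\beta_jy)$. It is a moment series for $|\zeta|=1$, by (3) and Lemma 1. Since $1/E=G^*$, (4) again gives $G_{\zeta_0}=G$ modulo $y^{K+1}$.

**Fifth step: the maximum principle.** In both cases the $k$-th coefficient $t_k(\zeta)$ of $G_\zeta$ is a polynomial of degree at most $k$ in the $\alpha_j$ and $\beta_j$. Therefore $\zeta^KQ(L_u(\zeta),\boldsymbol t(\zeta))$ is a polynomial in $\zeta$. On the unit circle $L_u\in[0,1]$, so this polynomial is bounded there by $\|Q\|$. Evaluating it at $\zeta_0$ proves the lemma. ∎

For $\boldsymbol\omega\in\mathbb C^d$, write $\omega(y)=\sum_{k=1}^d\omega_ky^k$ and $\|\omega\|_\infty=\max_{|y|\le1}|\omega(y)|$.

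**Lemma 3.** *Let $H=\sum_\lambda h_\lambda\boldsymbol\omega^\lambda$ be a polynomial on $\mathbb C^d$ with $|H|\le1$ whenever $\|\omega\|_\infty\le1$. Let $\boldsymbol s=(s_k)$ be a probability distribution on the positive integers with variance at most 2. Then, for every $\ell\ge0$,*
$$\sum_{\ell(\lambda)=\ell}|h_\lambda|\,\boldsymbol s^\lambda\le4(\ell+1)^{1/4}.$$

*Proof.* The case $\ell=0$ is clear, so let $\ell\ge1$. All sums over $\lambda$ below run over multisets of $\ell$ elements of $\{1,\dots,d\}$. By Cauchy's estimate, the homogeneous part $H_\ell$ satisfies $|H_\ell(\boldsymbol\omega)|\le\|\omega\|_\infty^\ell$.

Take $\omega_k=\sqrt{s_k}Z_k$, with independent standard complex Gaussians $Z_k$. The monomials $\boldsymbol\omega^\lambda$ are orthogonal, and $\mathbb E|\boldsymbol\omega^\lambda|^2=\lambda!\,\boldsymbol s^\lambda$, where $\lambda!$ is the product of the factorials of the multiplicities in $\lambda$. The multinomial theorem gives $\sum_\lambda\boldsymbol s^\lambda/\lambda!\le1/\ell!$. By Cauchy–Schwarz,
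$$\Big(\sum_\lambda|h_\lambda|\boldsymbol s^\lambda\Big)^2\le\frac{\mathbb E|H_\ell(\boldsymbol\omega)|^2}{\ell!}\le\frac{\mathbb E\|\omega\|_\infty^{2\ell}}{\ell!}.\tag{5}$$

The coefficient of $y^j$ in $\omega(y)^\ell$ is $Y_j=\sum_{|\lambda|=j}(\ell!/\lambda!)\boldsymbol\omega^\lambda$. Hence $\mathbb E|Y_j|^2\le\ell!\,p_j$, where $p_j$ is the probability that $\ell$ independent draws from $\boldsymbol s$ add up to $j$. Since $\|\omega\|_\infty^\ell\le\sum_j|Y_j|$, Minkowski's inequality bounds the right side of (5) by $(\sum_j\sqrt{p_j})^2$.

The distribution $(p_j)$ has some mean $m$ and variance at most $2\ell$. Another use of Cauchy–Schwarz gives
$$\Big(\sum_j\sqrt{p_j}\Big)^2\le2\sum_{j\in\mathbb Z}\frac1{1+(j-m)^2/(2\ell)}\le2\big(1+\pi\sqrt{2\ell}\big)\le16\sqrt\ell.\qquad∎$$

**Lemma 4.** *Let $F\in\mathcal A_R$, and let $\boldsymbol t$ be a bounded sequence such that*
$$\Delta_{\boldsymbol t}(v):=1+2\operatorname{Re}\sum_{j\ge1}t_j(v/R)^j\ge\delta>0\quad\text{for all }|v|=1.$$
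*Then $\sum_i|Q_{i,k}(\boldsymbol t)|\le2R^{-k}/\delta$ for every $k\ge1$.*

*Proof.* Take complex numbers with $|\sigma_i|=1$ and $|\zeta|\le1$. Let $\xi_i=R\bar v_i$, where the $v_i$ are independent and have densities $\Delta_{\boldsymbol t}(v)+\delta\operatorname{Re}(\sigma_i\zeta v^k)$ relative to the uniform law on the unit circle. Then $\mathbb E\xi_i^j=t_j$ for $j\ne k$, and $\mathbb E\xi_i^k=t_k+\delta R^k\sigma_i\zeta/2$.

Thus $h(\zeta)=\mathbb EF(\boldsymbol\xi)$ is a polynomial bounded by 1 on the unit disc, with $h'(0)=\frac12\delta R^k\sum_i\sigma_iQ_{i,k}(\boldsymbol t)$. Use $|h'(0)|\le1$, with the $\sigma_i$ chosen to align the phases. ∎

**Proof of Proposition 1.** (i) Integrated Gradients is $a_i=\int_0^1\partial_iF(\tau\boldsymbol 1)\,d\tau$. For a set $S$, move the variables in $S$ together and hold the others at $\tau$. By (2), $|\sum_{i\in S}\partial_iF(\tau\boldsymbol 1)|\le K/\sqrt{\tau(1-\tau)}$ on $\mathcal P_K$, so $|\sum_{i\in S}a_i|\le\pi K$. Apply this to the positive and the negative scores separately.

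The Shapley value of $F$ is Integrated Gradients of $f(\boldsymbol b)+\sum I(\boldsymbol\kappa)\prod_{i\in S_{\boldsymbol\kappa}}z_i$. On the box this function is an average of values of $F$ at vertices, so it also lies in $\mathcal P_K$.

On $\mathcal A_R$, Cauchy's estimate gives $\|\nabla F(\tau\boldsymbol 1)\|_1\le1/(R-1)$, which handles Integrated Gradients. The Shapley value is $a_i=\sum_k\int_0^1Q_{i,k}(\tau,\tau,\dots)\,d\tau$. Here $\Delta_{\boldsymbol t}$ is an average of 1 and a Poisson kernel, so Lemma 4 applies with $\delta=(R-1)/(R+1)$. Summing over $k$ gives the bound.

(ii) Let $n=2m$, and let $(U_{jl})$ be an $m\times m$ Hadamard matrix. The model $F=m^{-3/2}\sum U_{jl}z_jz_{m+l}$ is bounded by 1 on the unit polydisc. Let one rule give the term $z_jz_{m+l}$ to $j$ if $U_{jl}=1$, and to $m+l$ otherwise. Let the other rule do the opposite. Every score then differs by $m^{-1/2}$, for a total of $\sqrt{2n}$. Finally, $F/R^2\in\mathcal A_R$. ∎

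**Proof of Theorem 1.** Let $V$ be the space of real polynomials $Q=\sum_{k\ge1,\lambda}q_{k,\lambda}u^k\boldsymbol t^\lambda$ of weight at most $K$. We first prove that
$$\sum_{k,\lambda}|q_{k,\lambda}|\le B_K\|Q\|,\qquad B_K=4K^{5/4}\rho^K.\tag{6}$$

Put $t_j=2^j\omega_j$ for $j\le K$. If $\|\omega\|_\infty\le1$, then $G(y)-1=\omega(2y)$ satisfies Lemma 2(a) with $r=2$, and $\rho_2=\rho$. Cauchy's estimate on $|u|=2$ gives
$$\Big|\sum_\lambda q_{k,\lambda}2^{|\lambda|}\boldsymbol\omega^\lambda\Big|\le2^{-k}\rho^K\|Q\|.$$
Apply Lemma 3 with $s_j=2^{-j}$, whose variance is 2. This yields
$$\sum_{\ell(\lambda)=\ell}|q_{k,\lambda}|\le4(\ell+1)^{1/4}2^{-k}\rho^K\|Q\|.$$
Summing over $0\le\ell\le K-1$ and $k\ge1$ proves (6).

Now put $\Lambda(Q)=\sum W(k,\lambda)q_{k,\lambda}$. Since $|W|\le1$, we have $|\Lambda(Q)|\le B_K\|Q\|$. The functionals $Q\mapsto\pm Q(u,\boldsymbol t(\mu))$ form a compact subset of the finite-dimensional space $V^*$, so their convex hull is compact. By the separation theorem, this hull contains $\Lambda/B_K$. Hence $\Lambda(Q)=\sum_j\gamma_jQ(u_j,\boldsymbol t(\mu_j))$ for a finite sum with $\sum_j|\gamma_j|\le B_K$. Neither $V$ nor $\Lambda$ depends on $n$. Take $Q=Q_i$ and use (1). ∎

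## Appendix B

**Remark 1.** The lower bounds use variables $z_0,\dots,z_n$ and models of the form $z_0$ times a function of the others. Write $P=Q_{0,1}=\sum_\lambda p_\lambda\boldsymbol t^\lambda$, so that $a_0^W=\sum_\lambda W(1,\lambda)p_\lambda$.

Call $\lambda$ *odd* if $|\lambda|-\ell(\lambda)$ is odd. An odd $\lambda$ contains a degree of at least 2, so the parity rule gives $z_0$ no share of the corresponding terms. The highest-degree rule gives $z_0$ a share only when all degrees equal 1. Since $1/(\ell+1)=\int_0^1\tau^\ell d\tau$, we obtain
$$a_0^{\rm par}-a_0^{\rm Sh}=-\sum_{\lambda\ \rm odd}\frac{p_\lambda}{\ell(\lambda)+1}=\frac12\int_0^1\big[P(\tau,-\tau,\tau,\dots)-P(\tau,\tau,\tau,\dots)\big]d\tau,\tag{7}$$
$$a_0^{\rm high}=\int_0^1P(\tau,0,0,\dots)\,d\tau.\tag{8}$$

**Proof of Theorem 2.**

**First step: the upper bound.** Fix $\mu$, a set $S$ and $v\in[0,1]$. Let $h_v(\tau)=\mathbb EF(\boldsymbol\xi)$, where the coordinates are independent, with law $(1-\tau)\mu+\tau\delta_v$ on $S$ and law $\mu$ elsewhere. This is a polynomial of degree at most $K$, bounded by 1 on $[0,1]$. Moreover, $h_u'(0)-h_0'(0)=\sum_{i\in S}O_i(u,\mu)$. Applying (2) to the positive and the negative terms separately gives
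$$\sum_i|O_i(u,\mu)|\le8K^2.\tag{9}$$
With Theorem 1, this gives $\|\boldsymbol a^W\|_1\le32K^{13/4}\rho^K$. The proof of Theorem 1 used only $|W|\le1$, so the same bound holds for $W-W'$.

**Second step: the extremal model.** Let $T(\xi)=T_{K-1}(1-2\xi)$, where $T_{K-1}$ is the Chebyshev polynomial. Define $P(\boldsymbol t)=\sum p_\lambda\boldsymbol t^\lambda$ by replacing each power $\xi^k$ in $T$ by $t_k^*$. Then $P$ has weight at most $K-1$. By Lemma 1, $P(\boldsymbol t(\mu))$ is an average of values of $T$ on $[0,1]$, so it lies in $[-1,1]$. Therefore the mean-pooling model
$$F(\boldsymbol z)=z_0\,P(\hat t_1,\dots,\hat t_{K-1}),\qquad\hat t_k=\frac1n\sum_{j=1}^nz_j^k,\tag{10}$$
belongs to $\mathcal P_K$.

The product $\hat{\boldsymbol t}^\lambda$ is an average of $n^{\ell(\lambda)}$ monomials. All but a fraction $K^2/(2n)$ of them use distinct indices, and so have degree multiset $\lambda$. Thus $a_0^W\to\sum_\lambda W(1,\lambda)p_\lambda$ as $n\to\infty$, and (7) and (8) hold for the limiting scores.

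**Third step: evaluating (7).** The sequence $(\tau,\tau,\dots)$ consists of the moments of a Bernoulli law, so $|P(\tau,\tau,\dots)|\le1$. The sequence $(\tau,-\tau,\tau,\dots)$ has $G=1+\tau y/(1+y)$, and
$$G^*=\frac{1+y}{(1-y)(1+(1+\tau)y)}=\frac1{2+\tau}\Big(\frac2{1-y}+\frac{\tau}{1+(1+\tau)y}\Big).$$
This is the generating series of a measure with atoms at $1$ and $-1-\tau$. Hence
$$P(\tau,-\tau,\tau,\dots)=\frac{2T(1)+\tau\,T_{K-1}(3+2\tau)}{2+\tau}.$$

For $s\ge1$ we have $T_{K-1}(s)\ge\frac12J(s)^{K-1}$, where $J(s)=s+\sqrt{s^2-1}$. Since $J$ is concave and positive, $J(3+2\tau)\ge\tau J(5)=\tau\rho$. So $P(\tau,-\tau,\dots)\ge\tau^K\rho^{K-1}/6-1$. By (7), the limiting difference of the two scores is at least $\rho^{K-1}/(12(K+1))-1$. ∎

**Proof of Corollary 1.** In Theorem 1, put $\Gamma=\sum_j|\gamma_j|$. Draw $j$ with probability $|\gamma_j|/\Gamma$, draw $\boldsymbol\xi$ with coordinates from $\mu_j$, and query the two points in $O_i(u_j,\mu_j)$. The difference of the labels, multiplied by $\Gamma\operatorname{sign}(\gamma_j)$, is an unbiased estimate of $a_i^W$ with modulus at most $2\Gamma$. By Chebyshev's inequality, it suffices to average $\lceil12\Gamma^2/\epsilon^2\rceil$ such estimates.

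For the lower bound, take the model (10). Its limiting Shapley score $\int_0^1P(\tau,\tau,\dots)\,d\tau$ lies in $[-1,1]$. So for large $K$ and $n$ it has $a_0^{\rm par}\ge A:=\rho^{K-1}/(24(K+1))\ge4$. Put $\delta=2\epsilon/A\le1/2$. The scores of $\delta F$ and $-\delta F$ are at least $4\epsilon$ apart, so a successful estimator makes the two laws of its transcript differ by at least $1/3$ in total variation. Each query adds at most $\delta\log\frac{1+\delta}{1-\delta}\le4\delta^2$ to their Kullback–Leibler divergence. By Pinsker's inequality, at least $1/(18\delta^2)$ queries are needed. ∎

**Proof of Theorem 3.** (i) Fix signs $\sigma_i$, and put $q_{k,\lambda}=\sum_i\sigma_iI_i(k,\lambda)$. By (1), it suffices to bound $\sum|q_{k,\lambda}|$ for all choices of signs.

Fix $k$, $\ell$ and $d$, and let $\delta=1/(\ell+1)$. Put $t_j=(1-\delta)R^j\omega_j/2$ for $j\le d$, and $t_j=0$ for $j>d$. If $\|\omega\|_\infty\le1$, then $\Delta_{\boldsymbol t}\ge\delta$, so Lemma 4 gives $|\sum_\lambda q_{k,\lambda}\boldsymbol t^\lambda|\le2(\ell+1)R^{-k}$. This sum is a polynomial in $\boldsymbol\omega$, because $\ell(\lambda)\le n-1$.

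Apply Lemma 3 with $s_j=2\cdot3^{-j}$, whose variance is $3/4$. Using $(1-\delta)^\ell\ge1/e$ and letting $d\to\infty$, we obtain
$$\sum_{\ell(\lambda)=\ell}|q_{k,\lambda}|(R/3)^{|\lambda|}\le8e(\ell+1)^{5/4}R^{-k}.$$
For $R\ge3$ we have $(R/3)^{|\lambda|}\ge(R/3)^\ell$ and $\sum_{k\ge1}R^{-k}\le1/2$. Since $4e<11$, part (i) follows.

(ii) We use a product of Bohr's extremal functions [12]. For $0<c<1$, let
$$F(\boldsymbol z)=\frac{z_0}R\prod_{j=1}^n\frac{c+z_j/R}{1+cz_j/R}\in\mathcal A_R.\tag{11}$$
Expanding each factor gives
$$P(\boldsymbol t)=\frac1R\Big(c+(1-c^2)\sum_{k\ge1}(-c)^{k-1}R^{-k}t_k\Big)^n.$$
Put $\theta=c+(1-c^2)/(R-c)$. For $\tau\in[0,1]$,
$$P(\tau,\tau,\dots)=\frac1R\Big(c+\tau\frac{1-c^2}{R+c}\Big)^n\le\frac1R,\qquad P(\tau,-\tau,\dots)=\frac{(c+\tau(\theta-c))^n}R\ge\frac{(\tau\theta)^n}R.$$
Now (7) gives the stated bound. Moreover, $\theta>1$ exactly when $1+2c>R$, which can be arranged when $R<3$.

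To pass to sigmoid networks, we use a standard argument [22]. On the closed polydisc of radius $R$, the model is a uniform limit of real polynomials. Every such polynomial is a linear combination of powers $(\boldsymbol v\cdot\boldsymbol z)^k$ with real $\boldsymbol v$. Choose a real $s$ with $\operatorname{sig}^{(k)}(s)\ne0$. As $h\to0$,
$$\frac1{h^k\operatorname{sig}^{(k)}(s)}\sum_{j=0}^k(-1)^{k-j}\binom kj\operatorname{sig}(s+jh\,\boldsymbol v\cdot\boldsymbol z)\longrightarrow(\boldsymbol v\cdot\boldsymbol z)^k$$
uniformly on compact subsets of complex space. After rescaling by factors that tend to 1, the approximating networks lie in $\mathcal A_R$. Their scores converge to those of $F$, because for fixed $n$ Cauchy's estimates bound $\sum_{\boldsymbol\kappa}|I(\boldsymbol\kappa)|$ by $(1-1/R)^{-n-1}$ times the supremum norm on the polydisc. ∎

**Proof of Theorem 4.** Let $\boldsymbol t^{k,\tau}=(1,\dots,1,\tau,0,0,\dots)$, with $\tau$ in position $k$. The highest-degree rule has $W(k,\lambda)=\int_0^1(\boldsymbol t^{k,\tau})^\lambda d\tau$. Hence
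$$a_i=\sum_{k\ge1}\int_0^1Q_{i,k}(\boldsymbol t^{k,\tau})\,d\tau.\tag{12}$$

**First step: the growth rate.** For $F\in\mathcal P_K$, put $Q=\sum_i\operatorname{sign}(a_i)Q_i$. By (9), $\|Q\|\le8K^2$. The series of $\boldsymbol t^{k,\tau}$ satisfies
$$(1-y)G(y)=1-(1-\tau)y^k-\tau y^{k+1}.$$
So for $k\le K$, Lemma 2(b) applies with $r=1$. By Cauchy's estimate, the coefficient of $u^k$ in $Q(u,\boldsymbol t^{k,\tau})$ has modulus at most $8K^2\rho_1^K$. Summing over $k\le K$ in (12) gives the upper bound.

For the lower bound, use the model (10). The sequence $(\tau,0,0,\dots)$ has
$$G^*=\frac1{(1-y)(1+\tau y)}=\frac1{1+\tau}\Big(\frac1{1-y}+\frac\tau{1+\tau y}\Big).$$
Since $J(1+2\tau)\ge\tau J(3)=\tau\rho_1$, we get
$$P(\tau,0,0,\dots)=\frac{T(1)+\tau T_{K-1}(1+2\tau)}{1+\tau}\ge\frac{\tau^K\rho_1^{K-1}}4-1.$$
Now apply (8).

**Second step: the critical radius.** Let $R>2$, $r=1/R$, $|y|=r$ and $d\ge1$. The classical estimate for partial sums [23] reads
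$$1+2\operatorname{Re}\sum_{j=1}^dy^j=\frac{1-r^2}{|1-y|^2}-2\operatorname{Re}\frac{y^{d+1}}{1-y}\ge\frac{1-r-2r^2}{|1-y|}\ge1-2r.$$
The final bound also holds for $d=0$. The sequence $\boldsymbol t^{k,\tau}$ is a convex combination of the cases $d=k-1$ and $d=k$, so Lemma 4 applies with $\delta=1-2/R$. By (12), $\|\boldsymbol a\|_1\le2R/((R-1)(R-2))$ on $\mathcal A_R$.

For $1<R<2$, use the model (11) with $1+c>R$. Then $\theta_1=c+(1-c^2)/R>1$, and (8) gives $a_0\ge\theta_1^n/(R(n+1))$, which is unbounded. ∎

**Proof of Theorem 5.** Theorems 2 and 3 give the upper bounds.

The variables $W(1,\lambda)$ are independent for distinct $\lambda$. Suppose that $\lambda$ is odd, that it contains $m$ ones, and that $\lambda\cup\{1\}$ has $d$ distinct elements. Then $d\ge2$, and $(m+1)W(1,\lambda)$ has the Beta$(1,d-1)$ law. So $W(1,\lambda)$ has density at most $(m+1)(d-1)\le|\lambda|^2$.

Let $Z=\sum_\lambda W(1,\lambda)p_\lambda$, where $(p_\lambda)$ is absolutely summable. Conditioning on all other shares gives
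$$|p_\lambda|\Pr[|Z|\le x]\le2x|\lambda|^2\quad\text{for every odd }\lambda.$$
Fix $0<s<1$. The sum $C_s=\sum_\lambda|\lambda|^2s^{|\lambda|}$ is finite, because $\sum_\lambda y^{|\lambda|}=\prod_k(1-y^k)^{-1}$ is analytic in the unit disc. Multiplying by $s^{|\lambda|}$ and summing gives
$$\Pr[|Z|\le x]\le\frac{2xC_s}{\sum_{\lambda\ \rm odd}|p_\lambda|s^{|\lambda|}}.\tag{13}$$

**First step: the growth rate.** Take the coefficients $p_\lambda$ of the polynomial $P$ in (10), so that $M_K(W)\ge|Z|$. By (7) and the proof of Theorem 2, the denominator in (13) is $\Omega((s\rho)^K/K)$. For $x=(s^2\rho)^K$, the probabilities are summable in $K$. By the Borel–Cantelli lemma, $\liminf_KM_K(W)^{1/K}\ge s^2\rho$ almost surely. Let $s\to1$ along a sequence.

**Second step: the critical radius.** Fix a rational $R\in(1,3)$, and choose $R'$ and $c$ with $R<R'<1+2c<3$. Take the model (11), so that $Z=a_0^W$, and put $s=R/R'$. The numbers $p_\lambda s^{|\lambda|}$ are $R'/R$ times the coefficients of the same model built with radius $R'$. By (7) and the proof of Theorem 3(ii), the denominator in (13) grows exponentially in $n$. Taking $x=n$, the Borel–Cantelli lemma shows that $|a_0^W|\to\infty$ almost surely. This holds for all rational $R\in(1,3)$ at once, so the critical radius is 3. ∎
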